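# When Can One Learn to Smooth? A Sharp Computational Threshold for Low-Dimensional Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing Machines learn inference in a latent chain by assuming that short-range predictions determine the belief state. We determine how regular this dependence must be for efficient learning, when observations take finitely many values and predictive states have fixed dimension. Two exponents describe the map from a predictive state to the law of the future. One is its order of smoothness $\beta\le 2$. The other is the index $q$ of the metric in which it is continuous, ranging from total variation ($q=1$) to Hellinger distance ($q=2$). If $\beta>1$ and $q>1$ in both time directions, we learn the Bayes-optimal smoother to error $\epsilon$ in time polynomial in the horizon $T$, the condition number and $1/\epsilon$. The latent space is arbitrary, and we assume no linearity, mixing or parametric form. If $\beta\le1$ or $q=1$, polynomial-time learning is impossible already in dimension two: unconditionally for statistical query algorithms, and for all algorithms if learning parity with noise is hard. With condition number $T^4$, the statistical query complexity is $\exp\Theta(\sqrt{T\log T})$ for $\beta=1$ and $\exp\Theta(T/\log T)$ for $\beta<1$.

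## 1 INTRODUCTION

A smoother estimates the label at one position of a sequence from the observations on both sides of it. When labels and observations are linked through states that are never seen, fitting a model by maximum likelihood is a non-convex problem.

The Smoothing Machine (SMACH) of Sun et al. [2016a] avoids fitting a model. It trains forward and backward filters whose states are predictions of observable quantities, then trains a third predictor to combine them. Its structural assumption is *observability*: predictive states are in bijection with beliefs. The bijection may be nonlinear, which distinguishes this approach from spectral learning.

The guarantee for SMACH bounds the excess smoothing risk by the risks and Bayes errors of the two filters. It does not show that the excess risk can be made small. For filtering, Langford et al. [2009] and Sun et al. [2016b] prove consistency when every regression is solved exactly. With finite data, however, each regression receives the errors of its predecessors as input, and a constant amplification per step makes the cost exponential in the horizon. Both papers present observability as a way around the hardness of general latent models [Kearns et al., 1994, Mossel and Roch, 2006]. We ask when it actually is one.

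Existing efficient algorithms use other structure. Spectral methods need a linear representation and well-conditioned moments [Hsu et al., 2009, Hefny et al., 2015]. Golowich et al. [2022] obtain quasi-polynomial time from linear observability with a constant condition number. State-merging algorithms need finitely many well-separated states [Ron et al., 1998, Clark and Thollard, 2004]. Other methods query the process on chosen histories [Kakade et al., 2023, Liu and Moitra, 2025, Golowich et al., 2025]. Short windows predict the next observation of a hidden Markov model well on average [Sharan et al., 2018], but they need not predict labels that are hidden at test time.

We give observability a smoothness exponent $\beta$, a metric exponent $q$ and a condition number $\kappa$. Table 1 summarizes the resulting complexity.

| Regularity | Cost of learning to smooth |
|---|---|
| $\beta>1$ and $q>1$ | $T^{\Theta(1/\alpha)}$, where $\alpha=\min(\beta,q)-1$ |
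| $\beta>1$ and $q=1$ | between $\exp\Omega(T^{1/3})$ and $\exp O(\sqrt{T\log T})$ |
| $\beta=1$ | $\exp\Theta(\sqrt{T\log T})$ |
| $\beta<1$ | $\exp\Theta(T/\log T)$ |

*Table 1: Worst-case statistical query cost as $T\to\infty$, for error $1/10$, $\kappa=T^4$, a fixed observation alphabet of size at least two, and fixed predictive dimension $d\ge2$. The upper bounds also bound time and samples.*

Our contributions are: (1) We give a polynomial-time algorithm for $\beta,q>1$ and fixed $d$ that approaches the Bayes-optimal smoother with no error floor. (2) We show that each of the two conditions is necessary. (3) We find the order of the exponent in three of the four regimes. (4) Our hard chains have at most 14 latent states, and each filter update is one of two known functions. So, if noisy parity is hard, even polynomially conditioned observability gives no efficient reduction from smoothing to one-step supervised learning.

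## 2 PRELIMINARIES

A latent chain has labels $a_t$, latent states $s_t$ and observations $x_t$, for $1\le t\le T$ with $T\ge2$. The pairs $(a_t,s_t)$ form a Markov chain, and $x_t$ is emitted from $(a_t,s_t)$. The kernels may depend on $t$. Labels lie in a finite set, observations lie in a finite set $\mathcal X$, and the latent space is unrestricted.

The learner receives independent trajectories $(a_{1:T},x_{1:T})$ with law $P$. For a given function $g$ from labels to $[-1,1]$, it returns predictors $\hat G_t(x_{1:T})\in[-1,1]$ with errors
$$\mathrm{err}_t=\mathbb E\,\big|\hat G_t(x_{1:T})-\mathbb E[g(a_t)\mid x_{1:T}]\big|.$$
Taking $g$ to be an indicator gives posterior label probabilities. Our upper bounds control every $\mathrm{err}_t$. Our lower bounds hold even for the average over $t$.

A *statistical query* (SQ) algorithm [Kearns, 1998] asks for expectations of functions from trajectories to $[-1,1]$, and receives answers within a tolerance $\tau$. Its *cost* is the larger of $1/\tau$ and the number of queries.

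The *learning parity with noise* (LPN) assumption, in its standard decision form [Blum et al., 1993], is the following. Let $S\subseteq[k]$ be a uniformly random secret. A sample is $(x,\nu\prod_{i\in S}x_i)$, where $x$ is uniform in $\{\pm1\}^k$ and $\nu$ is an independent sign with mean $1/2$. No polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage.

For $1\le q\le2$ we use the metric
$$H_q(P,P')=\Big(\sum_y|P(y)^{1/q}-P'(y)^{1/q}|^q\Big)^{1/q}.$$
Thus $H_1$ is the $\ell_1$ distance and $H_2$ is the Hellinger distance. Marginalization and Markov kernels do not increase $H_q$. Appendix A checks this and the following standard facts, where $1\le p\le q\le2$:
$$H_p\le3H_q,\qquad H_q^q\le H_1,\tag{1}$$
$$\|f\|_{L^q(P')}\le\|f\|_{L^q(P)}+\|f\|_\infty H_q(P,P').\tag{2}$$
For two laws of a pair $(I,J)$, with any versions of the conditional laws,
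$$\Big(\sum_iP(i)\,H_q\big(P(J\mid i),P'(J\mid i)\big)^q\Big)^{1/q}\le2H_q(P,P').\tag{3}$$
If the two marginals of $I$ agree, the left side of (3) equals $H_q(P,P')$.

## 3 OBSERVABILITY AND PREDICTIVE STATES

### 3.1 PREDICTIVE STATES

Write $h_t=x_{1:t-1}$ and $Y_t=(a_{t:T},x_{t:T})$. A *history* is a value of $h_t$ with positive probability. We are given a feature $\phi_t\in[-1,1]^d$ that is a function of $Y_t$, typically of a short window. Define
$$m(h)=\mathbb E[\phi_t\mid h_t=h],\qquad Q(h)=P(Y_t\mid h_t=h).$$
The vector $m(h)$ is the forward predictive state. We write $|\cdot|$ for the maximum norm, so that $|m(h)-m(h')|\le\|Q(h)-Q(h')\|_1$.

The backward objects are defined in the same way. The history is $x_{t:T}$, the "future" is $(a_{1:t},x_{1:t-1})$, and the feature is a given $\xi_t\in[-1,1]^d$. At $t=T+1$ the history is empty and the "future" is the whole trajectory. All arguments about the forward pass apply to the backward pass unchanged.

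### 3.2 OBSERVABILITY

Observability implies that $m(h)$ determines $Q(h)$. We call this map the *decoder* and measure its regularity.

**Definition (Quantitative observability).** Let $0<\beta\le2$, $1\le q\le2$ and $\kappa\ge1$. A chain is *forward $(\beta,q,\kappa)$-observable* if all histories $h,h'$ of equal length satisfy
$$H_q(Q(h),Q(h'))\le\kappa\,|m(h')-m(h)|^{\min(\beta,1)}.\tag{4}$$
When $\beta>1$ we also require linear maps $D_h$, with $\|D_hz\|_1\le\kappa|z|$, such that
$$\big\|Q(h')-Q(h)-D_h(m(h')-m(h))\big\|_1\le\kappa\,|m(h')-m(h)|^\beta.\tag{5}$$
The chain is *$(\beta,q,\kappa)$-observable* if this holds in both directions.

The learner knows $\beta,q,\kappa$ and the features. It does not know the decoder.

Since $Q(h)$ is the image of the belief $P(a_t,s_t\mid h)$ under a Markov kernel, it suffices to verify (4) and (5) for beliefs. For example, suppose that the square root of the belief density is a twice differentiable function of $m\in[-1,1]^d$ into $L^2$, with both derivatives bounded by $K\ge1$. Squaring its Taylor expansion gives $(2,2,2K^2)$-observability in that direction. A chain whose distinct predictive states are at least $\gamma\le1$ apart is $(2,2,2/\gamma^2)$-observable, with $D_h=0$. The definition therefore covers both smooth families of beliefs and well-separated automata.

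## 4 ALGORITHM

### 4.1 FILTERING AT TWO SCALES

Our filter is a layered automaton. Its state $Z_t$ is a point of a fine grid in $[-1,1]^d$, or an absorbing symbol $\bot$ that means abstention. A coarse grid determines which transitions are trusted.

Suppose that $\alpha=\min(\beta,q)-1>0$, and let $0<\epsilon\le1$. Set
$$\theta_0=\frac{\epsilon}{100T|\mathcal X|},\quad U=(10^7\kappa^4T^3)^{-1/\alpha},\quad u=\frac{U\theta_0}{100\kappa},\quad\theta_2=\theta_0(u/3)^{2d},$$
$$\eta=\frac{u\theta_2}{50\kappa T},\quad\theta_1=\theta_0(\eta/3)^d,\quad\tau=\frac{\eta\theta_1}{10}.$$
The fine grid has spacing at most $\eta$ and at most $(3/\eta)^d$ points. The coarse grid divides the cube into at most $(3/u)^d$ cells of diameter at most $u$, and $C(z)$ is the cell containing $z$. Hats denote estimates with tolerance $\tau$.

**Algorithm 1: Forward pass**

1. Let $Z_1$ be $\hat{\mathbb E}[\phi_1]$, rounded to the fine grid.
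2. For $t=1,\dots,T-1$, perform steps 3 to 6.
3. For each grid point $z$ and symbol $x$, let $w=(z,x)$ denote the event $\{Z_t=z,\ x_t=x\}$. Call $w$ a *candidate* if $\hat P(w)\ge\theta_1$ and $\hat P(w)\ge\theta_0\hat P(Z_t=z)$.
4. For each candidate, round $\hat{\mathbb E}[\phi_{t+1}1_w]/\hat P(w)$ to the fine grid. Call the result $z'(w)$.
5. Group the candidates by the triple $(C(z),x,C(z'(w)))$. *Accept* all members of each group whose total estimated probability is at least $\theta_2$.
6. Set $Z_{t+1}=z'(Z_t,x_t)$ if $(Z_t,x_t)$ is accepted, and $Z_{t+1}=\bot$ otherwise.

The ratio in step 4 has error at most $2\tau/\theta_1\le\eta/2$. Hence
$$|z'(w)-\mathbb E[\phi_{t+1}\mid w]|\le\eta.\tag{6}$$

### 4.2 SMOOTHING

**Algorithm 2: Smoothing**

1. Run Algorithm 1 forward to obtain summaries $Z_t$ of $x_{1:t-1}$, and backward to obtain summaries $V_{t+1}$ of $x_{t+1:T}$.
2. For each value $c$ of $(Z_t,x_t,V_{t+1})$ not containing $\bot$, estimate $P(c)$ and $\mathbb E[g(a_t)1_c]$. Use tolerance $\epsilon/(20K)$, where $K$ is the number of such values.
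3. Predict the ratio of the estimates, clipped to $[-1,1]$. Predict $0$ if $\hat P(c)\le0$ or either filter abstains.

### 4.3 DISCUSSION

The three-predictor architecture is that of SMACH. Training one layer at a time follows Langford et al. [2009] and Ross and Bagnell [2010]. Merging states with similar predictions, and setting rare states aside, follows Ron et al. [1998].

Here the merged states need not be equal, so each $Z_t$ represents a mixture of beliefs. Under a nonlinear decoder, two mixtures with the same mean can have different futures. Smoothness makes this discrepancy negligible when the errors are small everywhere, but not when they are large on a rare event. The learner cannot see which histories carry large errors. Step 5 addresses this difficulty: every accepted transition is close to a transition of the true filter.

## 5 THEORETICAL ANALYSIS

All proofs are in the Appendix. We assume that all estimates are within their tolerances.

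Put $W_{t+1}=(Z_t,x_t)$. For the analysis only, whenever the filter would enter or remain in $\bot$, we set $Z_{t+1}=W_{t+1}$ instead. Information is then lost only when a state is rounded to the grid. Define
$$\mu_t=\mathbb E\|P(Y_t\mid W_t)-P(Y_t\mid Z_t)\|_1,\qquad\Delta_t=\sum_{i=2}^t\mu_i.$$
Let $e_t=|m(h_t)-Z_t|$ if $Z_t$ is a grid point, and $e_t=0$ otherwise. Note that $e_1\le\eta$.

The first lemma says that the losses $\mu_t$ add, with no amplification.

**Lemma 5.1.** *We have $\mathbb E\|Q(h_t)-P(Y_t\mid Z_t)\|_1\le2\Delta_t$. For $t\ge2$ we also have $\mathbb Ee_t\le2\Delta_{t-1}+\eta$.*

Old errors can nevertheless cause new losses.

**Lemma 5.2.** *In a forward $(\beta,q,\kappa)$-observable chain,*
$$\mu_t\le12\kappa\,(\mathbb Ee_t)^{\min(\beta,1)}.\tag{7}$$
*If $p=\min(\beta,q)>1$, then also*
$$\mu_t\le2\kappa\eta+16\kappa\,\mathbb Ee_t^p.\tag{8}$$

Inequality (7) allows the error to grow by a factor of order $\kappa$ at each step. Inequality (8) improves on it only if the errors do not concentrate on rare events. The next lemma, which is the main step, shows that they do not.

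**Lemma 5.3.** *Run Algorithm 1 on a forward $(\beta,q,\kappa)$-observable chain with $p=\min(\beta,q)>1$. Let $t\ge2$. If $\mu_i\le3\kappa\eta$ for all $2\le i<t$, then $\mathbb Ee_t^p\le\eta/16$.*

Together with (8), this gives $\mu_t\le3\kappa\eta$ for every $t$. Combining the two passes requires no further regularity.

**Lemma 5.4.** *Suppose that each pass has total loss $\sum_t\mu_t\le\epsilon/20$ and abstains with probability at most $\epsilon/10$. Then steps 2 and 3 of Algorithm 2 give $\mathrm{err}_t\le\epsilon$ for every $t$.*

**Theorem 5.5.** *Let the chain be $(\beta,q,\kappa)$-observable with $\alpha=\min(\beta,q)-1>0$. Algorithm 2 achieves $\max_t\mathrm{err}_t\le\epsilon$ with SQ cost*
$$M=(\kappa T|\mathcal X|/\epsilon)^{O(d^2/\alpha)}.$$
*From independent trajectories, it succeeds with probability $1-\delta$ using $M^{O(1)}\log(2/\delta)$ samples, arithmetic operations and feature evaluations.*

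The theorem also allows some model mismatch. Suppose that the data have law $P'$, with $\|P'-P\|_1\le1/(2M)$ for an observable $P$. Estimates for $P'$ with tolerance $1/(2M)$ are then valid answers for $P$. By (3), the error under $P'$ is at most $\epsilon+4\|P'-P\|_1$.

Outside this regime, rounding only once per block of steps gives a subexponential algorithm.

**Theorem 5.6.** *Fix $d$, $\mathcal X$, $\beta$ and $q$, and let $\kappa$ and $1/\epsilon$ be polynomial in $T$. Every $(\beta,q,\kappa)$-observable chain can be learned to $\max_t\mathrm{err}_t\le\epsilon$ with SQ cost $\exp O(\sqrt{T\log T})$ if $\beta\ge1$, and $\exp O(T/\log T)$ if $\beta<1$. The same bounds hold for time and samples at constant confidence.*

Our last theorem shows that neither condition in Theorem 5.5 can be removed.

**Theorem 5.7.** *Fix $\beta$ and $q$. Suppose that a learner achieves $\frac1T\sum_t\mathrm{err}_t\le1/10$ with probability at least $2/3$ on all $(\beta,q,T^4)$-observable chains with $d=2$, two observation symbols, eight labels and at most 14 latent states. If it is an SQ algorithm, then for large $T$ its cost is at least:*

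- *(a) $\exp\Omega(T/\log T)$ if $\beta<1$;*
- *(b) $\exp\Omega(\sqrt{T\log T})$ if $\beta=1$;*
- *(c) $\exp\Omega(T^{1/3})$ if $q=1$;*
- *(d) $T^{1/(4\alpha)}$ if $\alpha=\min(\beta,q)-1>0$.*

*Under the LPN assumption, if $\beta\le1$ or $q=1$, no learner with this guarantee runs in polynomial time, whether or not it is an SQ algorithm.*

Thus, for fixed $d\ge2$, polynomial SQ learning is possible exactly when $\beta>1$ and $q>1$. Under LPN the same boundary holds for all polynomial-time algorithms.

## 6 HARD INSTANCES

Classical constructions hide a running parity in the latent state [Kearns et al., 1994, Mossel and Roch, 2006]. Observability forbids this. We instead display the running parity in the predictive state, masked by quantities that the learner has failed to learn earlier. Each round supplies a stronger mask for the next.

Let the $x_t$ be independent fair signs. Divide the first $n\le T/2$ steps into $N$ blocks of length $L$. Block $B$ has a secret $S_B\subseteq[L]$ containing $L$. Let $\chi_B$ be the product of its observations at the positions in $S_B$. At a time $t$ in the block, let $\tilde\chi_t$ be the part of this product that precedes $t$.

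Each construction specifies *signals* $\sigma_t(h_t)\in[-1,1]^2$ for $t\le n$. The label is $a_t=(x_t,\omega_t)$, with $\omega_t\in\{\pm1\}^2$. For all $t>n$, $\omega_t=(\omega_*,\omega_*)$ for a single sign $\omega_*$. Let $P_\emptyset$ make $x_{1:T}$, $\omega_{1:n}$ and $\omega_*$ independent and uniform, and define
$$\frac{dP}{dP_\emptyset}=1+c\sum_{t\le n}\langle\omega_t,\sigma_t\rangle+\tfrac14\,\omega_*\chi_N,\qquad c=\frac1{8n}\ge\frac1{4T}.\tag{9}$$
The weights of the non-constant terms sum to $1/2$. We take $\phi_t=\omega_t$ and $\xi_t=(x_t,x_t)$, and let $g(a_t)$ be the first coordinate of $\omega_t$. Then $m(h_t)=c\sigma_t$ for $t\le n$. For $t>n$, the optimal smoother outputs $\chi_N/4$.

In both constructions $\sigma_t$ takes at most seven values. The next signal is a function of $(\sigma_t,x_t)$, and this function is known except for whether position $t$ belongs to the secret. To generate (9), one biases at most one randomly chosen label sign. The latent state therefore needs only the signal and a bit recording whether that sign has been drawn. This realization is also forward and backward $0$-observable in the sense of Sun et al. [2016a]. Indeed, the forward belief depends only on the signal and the backward belief only on $x_t$, and each can be read from the corresponding law of $a_t$.

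### 6.1 ROUGH DECODERS

Let $N=R$, and choose $0<b_1\le\dots\le b_{R+1}=1$. With $\chi_0=1$, the signal in block $j$ is
$$\sigma_t=b_j\,\chi_{j-1}\,(1,\tilde\chi_t).\tag{10}$$
The first block is too faint to learn. Its parity masks the second block, and so on. The mask cancels in the ratio of the two coordinates, so the current state has no influence beyond the next block.

**Lemma 6.1.** *If $T\ge8$ and $b_{j+1}\le Tb_j^\beta$ for all $j\le R$, this chain is $(\beta,q,T^4)$-observable for every $q\in[1,2]$.*

### 6.2 SMOOTH DECODERS AND RARE EVENTS

Now use $R$ rounds. Round $j$ has $k_j=R+1-j$ blocks, with parities $\chi_{j,1},\dots,\chi_{j,k_j}$. Put
$$\lambda_{j,i}=2^{-k_j-1}\prod_{l<i}(1+\chi_{j,l}),\qquad E_j=2\lambda_{j,k_j+1}\in\{0,1\},\qquad E_0=0.$$
The signal in block $i$ of round $j$ is
$$\sigma_t=(\lambda_{j,i}-E_{j-1})\,(1,\tilde\chi_t).\tag{11}$$
For $j\ge2$, the rare event $E_{j-1}=1$ exactly cancels the mean of $\lambda_{j,i}$. Under this mask, $\lambda_{j,i}$ concentrates on a new event that is twice as likely.

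**Lemma 6.2.** *If $T\ge17$ and $2^{R(q-1)}\le T$, this chain is $(\beta,q,T^4)$-observable for every $\beta\in(0,2]$.*

The proof shows more: the decoder is exactly affine on each of three clusters of predictive states, and these clusters are $\Omega(1/T)$ apart. So at $q=1$, even a locally affine decoder does not ensure efficient learning.

## 7 CONCLUSION

For finite observation alphabets and fixed predictive dimension, the goal of Smoothing Machines can be reached in polynomial time exactly when both regularity exponents exceed one. The negative half holds for SQ algorithms, and for all algorithms under LPN.

Several questions remain. Our bounds do not match when $\beta>1$ and $q=1$, and we have not determined the best dependence on $d$. Both our learned filters and our hard chains vary with time, so stationary chains may have a different threshold.

## APPENDIX

### A FACTS ABOUT $H_q$

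The $q$-th root of a marginal probability is the $\ell_q$ norm of the $q$-th roots of the joint probabilities. The reverse triangle inequality therefore shows that marginalization does not increase $H_q$. Adjoining the output of a common Markov kernel leaves $H_q$ unchanged, which gives the claim for kernels.

For (1), write $f=P^{1/q}$ and $f'=P'^{1/q}$. Then
$$|f^{q/p}-f'^{q/p}|\le(q/p)\max(f,f')^{q/p-1}|f-f'|.$$
Hölder's inequality gives $H_p\le(q/p)2^{1/p-1/q}H_q\le3H_q$. The second part of (1) follows from $|f-f'|^q\le|f^q-f'^q|$.

Inequality (2) is the triangle inequality in $\ell_q$. The left side of (3) equals $H_q(P,P'')$, where $P''(i,j)=P(i)P'(j\mid i)$. Moreover $H_q(P'',P')$ is the distance between the marginals of $I$, which is at most $H_q(P,P')$. This proves (3).

### B UPPER BOUNDS

**Proof of Lemma 5.1.** Define a law $\tilde P_t$ of $(h_t,Y_t)$ as follows. Run the automaton, drawing $x_i$ from $P(x_i\mid Z_i)$ for $i<t$. Then draw $Y_t$ from $P(Y_t\mid Z_t)$. Define $\tilde P'_t$ in the same way, with $P(Y_t\mid W_t)$ in the last step.

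By induction, $W_t$ and $Z_t$ have their true laws in this experiment. Hence $\|\tilde P_t-\tilde P'_t\|_1=\mu_t$. Also $\tilde P_1=P$, and marginalizing $a_{t-1}$ out of $\tilde P_{t-1}$ gives $\tilde P'_t$. So, as laws of $(h_t,Y_t)$,
$$\|P-\tilde P'_t\|_1\le\Delta_{t-1},\qquad\|P-\tilde P_t\|_1\le\Delta_t.$$
Applying (3) with $I=h_t$ gives the first claim. It also gives $\mathbb E\|Q(h_t)-P(Y_t\mid W_t)\|_1\le2\Delta_{t-1}$, and the second claim follows from this and (6). ∎

**Representatives.** For a grid point $z$ at time $t$, let $r(z)$ minimize $|m(h)-z|$ over *all* histories $h$ of length $t-1$. Let $\gamma(z)$ be the minimum. Whenever $Z_t$ is a grid point,
$$\gamma(Z_t)\le e_t,\qquad|m(h_t)-m(r(Z_t))|\le2e_t.\tag{12}$$

**Proof of Lemma 5.2.** For any signed measures $\nu_z$ indexed by grid points, the triangle inequality and convexity give
$$\mu_t\le2\,\mathbb E\big[\|P(Y_t\mid W_t)-\nu_{Z_t}\|_1;\ Z_t\text{ is a grid point}\big].$$

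For (7), take $\nu_z=Q(r(z))$ and $\beta'=\min(\beta,1)$. By (1), (4) and (12), $\|Q(h_t)-\nu_{Z_t}\|_1\le6\kappa e_t^{\beta'}$. Average over $h_t$ given $W_t$, and use $\mathbb Ee_t^{\beta'}\le(\mathbb Ee_t)^{\beta'}$.

For (8), take $\nu_z=Q(r(z))+D_{r(z)}(z-m(r(z)))$. Let $w$ be a value of $W_t$ that is rounded to $z$. Averaging (5) over the histories in $w$, and using (6) and (12), gives
$$\|P(Y_t\mid w)-\nu_z\|_1\le\kappa\eta+\kappa\,\mathbb E[(2e_t)^\beta\mid w].$$
Finally $(2e_t)^\beta\le8e_t^p$, because $e_t\le2$ and $1<p\le\beta\le2$. ∎

**Proof of Lemma 5.3.** Put $\bar e=7\kappa T\eta$. The hypothesis and Lemma 5.1 give
$$2\Delta_i\le\bar e\quad(i<t),\qquad\mathbb Ee_i\le\bar e\quad(i\le t).$$

*Step 1: every accepted group contains an accurate transition.* If $\hat P(w)\ge\theta_1$ for $w=(z,x)$, our choice of tolerance gives
$$0.9\hat P(w)\le P(w)\le1.1\hat P(w),\qquad\tfrac89P(z)\le\hat P(z)\le\tfrac{10}9P(z).\tag{13}$$
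So every candidate has $P(x\mid z)\ge\theta_0/2$, and every accepted group has probability at least $\theta_2/2$.

Fix an accepted group at a time $i<t$. Each of the events $e_i>u$ and $e_{i+1}>u$ has probability at most $\bar e/u$.

Now consider the outcomes in the group with $P(x_i\mid h_i)<\theta_0/4$. They satisfy
$$P(x_i\mid h_i)\le|P(x_i\mid h_i)-P(x_i\mid Z_i)|.$$
By Lemma 5.1, their total probability is at most $2\Delta_i\le\bar e/u$.

Since $3\bar e/u=0.42\,\theta_2$, some history $hx$ in the group avoids all three events. All members of the group share the same coarse cells. Therefore every transition $(z,x)\mapsto z'$ in the group satisfies
$$|m(h)-z|\le2u,\qquad|m(hx)-z'|\le2u,\qquad P(x\mid h)\ge\theta_0/4.\tag{14}$$
In particular, $\gamma(z)$ and $\gamma(z')$ are at most $2u$.

*Step 2: defects are uniformly small.* By (14), $|m(r(z))-m(h)|\le4u$. Thus $\|Q(r(z))-Q(h)\|_1\le12\kappa u<\theta_0/4$, and $r(z)x$ has positive probability. We may therefore define the *defect* of an accepted transition as
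$$\rho_i=|m(r(Z_i)x_i)-m(r(Z_{i+1}))|.$$
Put $\rho_i=0$ on all other transitions.

Applying (3) to $Q(h)$ and $Q(r(z))$, conditioned on the next symbol, gives
$$|m(r(z)x)-m(hx)|\le\frac{24\kappa u}{\theta_0/4}.$$
By (14) we also have $|m(hx)-m(r(z'))|\le4u$. Hence, on every input sequence,
$$\rho_i\le100\kappa u/\theta_0=U.\tag{15}$$

*Step 3: defects are much smaller on average.* On an accepted transition, (12) gives
$$\rho_i\le|m(r(Z_i)x_i)-m(h_ix_i)|+2e_{i+1}.$$
By (3), the expectation of the first term over accepted symbols, given $h_i$, is at most $2\|Q(h_i)-Q(r(Z_i))\|_1\le12\kappa e_i$. So $\mathbb E\rho_i\le14\kappa\bar e$. Since $p=1+\alpha$, combining this with (15) gives
$$\|\rho_i\|_{L^p(P)}\le A,\qquad A=(14\kappa U^\alpha\bar e)^{1/p}.\tag{16}$$
Set $\gamma=0$ off the grid. Since $\gamma(Z_t)\le\min(U,e_t)$, we also have $\|\gamma(Z_t)\|_{L^p(P)}\le A$.

*Step 4: defects accumulate linearly in $H_p$.* Extend representatives to states off the grid by setting $r(Z_{i+1})=r(Z_i)x_i$ whenever the transition is not accepted.

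Define a law $\bar P_i$ of $(h_i,Y_i)$ as follows. Run the automaton, drawing $x_l$ from $P(\cdot\mid r(Z_l))$ for $l<i$. Then draw $Y_i$ from $Q(r(Z_i))$. Every representative reached in this experiment has positive probability. Let $\Gamma_i$ be the $H_p$ distance from $\bar P_i$ to the true law of $(h_i,Y_i)$. Then $\Gamma_1=0$.

After $a_i$ is marginalized out, $\bar P_i$ and $\bar P_{i+1}$ have the same law of $x_{1:i}$. Their conditional laws of $Y_{i+1}$ are $Q(r(Z_i)x_i)$ and $Q(r(Z_{i+1}))$. By (1) and (4), these are within $3\kappa\rho_i$ in $H_p$. Using (2), (15) and (16), we obtain
$$\Gamma_{i+1}\le\Gamma_i+3\kappa\|\rho_i\|_{L^p(\bar P_i)}\le(1+3\kappa U)\Gamma_i+3\kappa A.$$
Since $3\kappa U\le1/T$, it follows that $\Gamma_t\le9\kappa TA$.

*Step 5: conclusion.* When $Z_t$ is a grid point,
$$e_t\le3H_p(Q(h_t),Q(r(Z_t)))+\gamma(Z_t).$$
By (3), $\|e_t\|_{L^p(P)}\le6\Gamma_t+A\le55\kappa TA$. As $p\le2$,
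$$\mathbb Ee_t^p\le(55\kappa T)^2\cdot14\kappa U^\alpha\cdot7\kappa T\eta\le3\cdot10^5\kappa^4T^3U^\alpha\eta\le\eta/16.\qquad∎$$

**Proof of Lemma 5.4.** Write $g=g(a_t)$. By Lemma 5.1, the laws of $(a_t,x_{t:T})$ given $h_t$ and given $Z_t$ differ by at most $\epsilon/10$ on average. Conditioning on $x_{t:T}$ and using (3) gives
$$\mathbb E\big|\mathbb E[g\mid x_{1:T}]-\mathbb E[g\mid Z_t,x_{t:T}]\big|\le\epsilon/5.$$
The triple $(a_t,Z_t,x_t)$ is a function of the backward "future" at time $t+1$. So its laws given $x_{t+1:T}$ and given $V_{t+1}$ also differ by at most $\epsilon/10$ on average. Conditioning on $(Z_t,x_t)$ gives
$$\mathbb E\big|\mathbb E[g\mid Z_t,x_{t:T}]-\mathbb E[g\mid Z_t,x_t,V_{t+1}]\big|\le\epsilon/5.$$

Abstention adds at most $2\epsilon/5$. Finally, let $\tau'=\epsilon/(20K)$ and $G(c)=\mathbb E[g\mid c]$. If $\hat P(c)>0$, then $\hat P(c)|\hat G_t(c)-G(c)|\le2\tau'$. Otherwise $P(c)\le\tau'$. In both cases $P(c)|\hat G_t(c)-G(c)|\le4\tau'$, so estimation adds at most $\epsilon/5$. ∎

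**Proof of Theorem 5.5.** Induction with Lemma 5.3 and (8) gives $\mu_t\le3\kappa\eta$ for all $t$. So $\Delta_T\le3\kappa T\eta\le\epsilon/20$.

At each step there are three ways to enter $\bot$. We bound their probabilities using the tolerance and (13).

- Pairs with $\hat P(w)<\theta_1$ have total probability at most $2\theta_1|\mathcal X|(3/\eta)^d$.
- Other non-candidates have total probability at most $2\theta_0|\mathcal X|$.
- Rejected groups have total probability at most $2\theta_2|\mathcal X|(3/u)^{2d}$.

Each bound equals $2\theta_0|\mathcal X|$. So a pass abstains with probability at most $6T\theta_0|\mathcal X|\le\epsilon/10$, and Lemma 5.4 applies.

We have $1/u=(\kappa T|\mathcal X|/\epsilon)^{O(1/\alpha)}$ and $1/\eta=(1/u)^{O(d)}$. The table sizes and inverse tolerances are $(1/\eta)^{O(d)}$, which gives the stated cost. Hoeffding's inequality, with fresh samples for each query, gives the sampling statement. ∎

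**Proof of Theorem 5.6.** Modify Algorithm 1 so that $Z_{t+1}=(Z_t,x_t)$ unless $t$ is a multiple of $\ell$, keeping $\bot$ absorbing. The pair $(Z_t,x_t)$ then has at most $K_0=|\mathcal X|^\ell(3/\eta)^d$ values that do not involve $\bot$.

At multiples of $\ell$, round as in step 4 every value with $\hat P(w)\ge\theta_1=\epsilon/(20TK_0)$, and send the other values to $\bot$. Use tolerance $\tau=\eta\theta_1/10$. The abstention probability is at most $\epsilon/10$. Property (6) still holds, and hence so do Lemma 5.1 and (7).

Let $y_i$ be the value of $2\Delta+\eta$ after $i$ rounding steps, so that $y_0=\eta$. As long as $y_i\le1$,
$$y_{i+1}\le25\kappa\,y_i^{\min(\beta,1)}.$$
By Lemma 5.4, it suffices to keep every $y_i$ at most $\epsilon/10$.

If $\beta\ge1$, take $\ell=\lceil\sqrt{T\log T}\rceil$ and $\eta=(\epsilon/10)(25\kappa)^{-T/\ell}$. Then $\log K_0=O(\sqrt{T\log T})$.

If $\beta<1$, the recursion gives $y_i\le(25\kappa)^{1/(1-\beta)}\eta^{\beta^i}$. Take $k=\lceil\log T/(2\log(1/\beta))\rceil$ and $\ell=\lceil T/k\rceil$, so that there are at most $k$ rounding steps. It suffices to take
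$$\log(1/\eta)=\beta^{-k}\log\big(10(25\kappa)^{1/(1-\beta)}/\epsilon\big)=O(\sqrt T\log T).$$
Then $\log K_0=O(T/\log T)$. In both cases all costs are polynomial in $K_0$, $T$ and $1/\epsilon$. ∎

### C LOWER BOUNDS

We begin with three facts common to both constructions.

1. In the backward direction, the law of $(a_{1:t},x_{1:t-1})$ given $x_{t:T}$ depends only on $x_t$. The two backward states are at distance $2$, so (4) and (5) hold with $D_h=0$.
2. In the forward direction, the density of $Q(h_t)$ is (9) with the terms $\langle\omega_i,\sigma_i\rangle$, $i<t$, removed. It lies in $[1/2,3/2]$. So $H_q$ is at most twice the largest difference between two such densities.
3. For $t>n$, that density is $1+\omega_*m^{(1)}$, where $m^{(1)}$ is the first coordinate of $m(h_t)$. So (4) and (5) hold with $\kappa=2$.

It remains to treat the forward direction for $t\le n$. Forward predictive states are at distance at most $1$, so a bound with one exponent implies the bound with any smaller exponent.

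**Proof of Lemma 6.1.** Consider two histories of equal length in block $j$. If their signals agree, so do their futures. Otherwise their predictive states differ by $2cb_j\ge b_j/(2T)$.

On a common continuation, their signals can differ only in blocks $j$ and $j+1$, and by at most $2b_{j+1}$. When $j=R$, the final term of (9) plays the role of block $j+1$. So the two densities differ by at most $b_{j+1}$. Both $H_q$ and the $\ell_1$ distance are therefore at most
$$2b_{j+1}\le2Tb_j^\beta\le T^4\big(b_j/(2T)\big)^\beta.$$
This proves (4), and (5) with $D_h=0$. ∎

**Proof of Lemma 6.2.** Fix a time $t$ in block $i$ of round $j$, and write $\lambda=\lambda_{j,i}\in[0,1/4]$. Divide the histories into three clusters:
$$\{E_{j-1}=0\},\qquad\{E_{j-1}=1,\ \tilde\chi_t=1\},\qquad\{E_{j-1}=1,\ \tilde\chi_t=-1\}.$$
Signals in different clusters are at least $3/4$ apart.

On the first cluster, $(\lambda,\lambda\tilde\chi_t)=\sigma_t$. On each of the others, $(\lambda,\lambda\tilde\chi_t)=(\sigma_t^{(1)}+1)(1,\pm1)$ with a fixed sign. So on each cluster this pair is an affine function of $\sigma_t$ whose linear part has norm at most $1$.

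Fix the future observations. The remaining signals of the current block have the form $(\sigma_t^{(1)},\pm\sigma_t^{(2)})$. For $i'>i$,
$$\lambda_{j,i'}=(\lambda\pm\lambda\tilde\chi_t)\prod_{i<l<i'}(1+\chi_{j,l}).$$
The signs and the product depend only on the future observations. The product is nonnegative and has mean $1$, because the secrets are nonempty and belong to disjoint blocks.

Round $j+1$ depends on the history only through $E_j=2\lambda_{j,k_j+1}$, and later rounds do not depend on it. The final term uses $\chi_N=2E_R-1$. Thus, on a cluster, each remaining signal coordinate is affine in $\sigma_t$, and so is $\chi_N$. The linear part, applied to a vector $z$, has mean absolute value at most $8|z|$.

The weights in (9) sum to $1/2$. So on each cluster $Q(h)$ is affine in $m(h)$, with a linear part $D_h$ satisfying
$$\|D_hz\|_1\le4|z|/c\le16T|z|.$$

Let $v=|m(h)-m(h')|$. Within a cluster, the remainder in (5) is zero. Between clusters, $v\ge3/(16T)$, and the remainder is at most $2+8\le T^4v^2$. This proves (5).

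In both cases $\|Q(h)-Q(h')\|_1\le16Tv$. Distinct signals differ by at least $2^{-R-1}$, so $v>0$ implies $16Tv\ge2^{-R}$. By (1),
$$H_q(Q(h),Q(h'))\le(16Tv)^{1/q}\le16Tv\cdot2^{R(q-1)}\le T^4v.$$
This proves (4). ∎

**Proof of Theorem 5.7.** Choose the secrets independently and uniformly among the subsets containing $L$.

*Hybrid laws.* In either construction, a signal in block $B$ has the form
$$\pi_B(\chi_1,\dots,\chi_{B-1})\,(1,\tilde\chi_t),$$
where $\pi_B$ is a known multilinear polynomial. Its constant term is at most $\zeta_0$ in absolute value, where $\zeta_0=b_1$ for (10) and $\zeta_0=2^{-R-1}$ for (11). Indeed, in (11) with $j\ge2$, both $\lambda_{j,i}$ and $E_{j-1}$ have constant term $2^{-k_j-1}$. In both constructions, $\pi_B-\pi_B(0)$ is bounded by $1$ on $[-1,1]^{B-1}$.

Let $P^{(0)}$ be the law (9) with these constant terms removed. Then $\|P-P^{(0)}\|_1\le\zeta_0$. Obtain $P^{(i)}$ from $P^{(0)}$ by replacing the variables $\chi_1,\dots,\chi_i$ by $0$ in the polynomials and in the final term. Thus $P^{(N)}=P_\emptyset$.

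In $P^{(i-1)}$, all signals in blocks $1,\dots,i$ vanish. So $S_i$ enters only through $\chi_i$, and
$$\frac{dP^{(i-1)}}{dP_\emptyset}-\frac{dP^{(i)}}{dP_\emptyset}=\chi_if_i,\tag{17}$$
where $|f_i|\le1/2$ and $f_i$ does not depend on $S_i$.

*Statistical queries.* We apply the Fourier argument of Blum et al. [1994] to each hybrid. Fix a query $\psi$ and all secrets except $S_i$. The possible parities $\chi_i$ are $2^{L-1}$ orthonormal functions under $P_\emptyset$. By Bessel's inequality, the mean square of $\mathbb E_{P_\emptyset}[\psi f_i\chi_i]$ over $S_i$ is at most $2^{-L}$. Summing (17) gives
$$\Big(\mathbb E_S\big(\mathbb E_P\psi-\mathbb E_{P_\emptyset}\psi\big)^2\Big)^{1/2}\le\zeta,\qquad\zeta=\zeta_0+N2^{-L/2}.$$

Suppose that the learner has cost at most $\zeta^{-1/2}$. Let the oracle return $\mathbb E_{P_\emptyset}\psi$ whenever this is a valid answer. Fix the learner's randomness, and consider the queries it makes when it always receives these answers. By Markov's inequality and a union bound, all of these answers are valid except with probability $\zeta^{1/2}$. Outside that event, the learner returns an output that does not depend on the secrets.

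Let $\bar G$ be the average of $\hat G_t$ over $t>n$. We have $|\hat G_t-\chi_N/4|\ge1/4-\hat G_t\chi_N$, and at least half of the times exceed $n$. So average error at most $1/10$ implies
$$\mathbb E[\bar G\chi_N]\ge1/20.\tag{18}$$
For a fixed $\bar G$, Bessel's inequality shows that at most 400 secrets $S_N$ satisfy (18). The learner therefore succeeds with probability at most $\zeta^{1/2}+400\cdot2^{1-L}$. When $\zeta\to0$, a successful learner must have cost above $\zeta^{-1/2}$.

*Parameters.* For large $T$, each choice below has $n\le T/2$ and meets the hypothesis of Lemma 6.1 or Lemma 6.2.

(a) Use (10) with $R=1+\lceil\log T/\log(1/\beta)\rceil$, $L=\lfloor T/(2R)\rfloor$, and $b_j=2^{-\beta^{j-R}}$ for $j\le R$. Then $b_1\le2^{-T}$, so $\zeta=\exp(-\Omega(T/\log T))$.

(b) Use (10) with $L=\lfloor\sqrt{T\log T}\rfloor$, $R=\lfloor T/(2L)\rfloor$ and $b_j=T^{j-R-1}$. Then $\zeta=\exp(-\Omega(\sqrt{T\log T}))$.

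(c) Use (11) with $R=L=\lfloor T^{1/3}\rfloor-1$. Then $\zeta=\exp(-\Omega(T^{1/3}))$.

(d) Take $L=\lfloor\sqrt T\rfloor$ and $R=\lfloor\alpha^{-1}\log_2(T/2)\rfloor$. If $\beta\le q$, use (10) with $b_j=2^{j-R-1}$. Otherwise use (11). In both cases $\zeta\le T^{-1/(2\alpha)}$ for large $T$.

*Hardness under LPN.* Use instance (b) if $\beta\le1$, and instance (c) if $q=1$. In both, $T$ is polynomial in $L$, every large $L$ occurs, and $\zeta_0$ is negligible.

Suppose that a polynomial-time learner exists. Run it within its time bound, and estimate $\mathbb E[\bar G\omega_*]$ on fresh samples. Under $P$, by (18), this quantity is at least $1/80$ with probability at least $2/3$. Under $P_\emptyset$ it is zero. So we can distinguish samples of $P$ from samples of $P_\emptyset$ with constant advantage. Since $\zeta_0$ is negligible, the same test distinguishes $P^{(0)}$ from $P^{(N)}$. For a uniformly random $i$, it therefore distinguishes $P^{(i-1)}$ from $P^{(i)}$ with advantage $\Omega(1/N)$.

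We use this test to solve LPN in dimension $L-1$. Draw $i$ and the secrets $S_{i+1},\dots,S_N$ once. For each challenge sample $(x,y)$, place $x$ in the first $L-1$ positions of block $i$. Draw all other observations uniformly, and let $x'$ be the last observation of block $i$. Then draw the labels from the formula for $P^{(i-1)}$, with $2yx'$ substituted for $\chi_i$.

An affine function bounded by $1$ on $[-1,1]$ is bounded by $2$ on $[-2,2]$. So all substituted signals lie in $[-2,2]$. We can sample the labels efficiently: choose one term of (9) with probability twice its weight, give its sign a mean equal to half its signal, and leave all other signs fair.

The formula is affine in the substituted value. For LPN samples, that value has conditional mean $\chi_i$, so we generate $P^{(i-1)}$. For uniform samples it has conditional mean $0$, so we generate $P^{(i)}$. The resulting advantage $\Omega(1/N)$ contradicts the LPN assumption. ∎
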